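# Short Proofs and Linear Space for Reasoning about the Transfer of Control

Claude

*Autonomous unpublished manuscript*

## Abstract

DCL-PC is a logic of agents who control Boolean variables and can hand that control to one another. It is known to be completely axiomatizable and PSPACE-complete. We sharpen both results to matching upper and lower bounds. Let $L$ be the number of nodes in the syntax tree of a formula, and $n$ the number of agents. In the original axiomatic system, with all instances of propositional tautologies as axioms, every valid formula has a derivation of $2^{O(L)}n^{O(1)}$ lines. If the number of variables may grow, $2^{\Omega(L)}$ lines are sometimes necessary, already for two agents. After two reduction schemes are added, $O(L^2+nL)$ lines always suffice, although the lines may be exponentially long. Model checking on inputs of $N$ bits takes nondeterministic space $O(L+\log N)$, as does satisfiability for any fixed number of agents. With at least two agents, $O(L)$ cannot be replaced by $o(L)$ for either problem. The lower bounds use no complexity-theoretic assumptions.

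## 1. Introduction

Logics of propositional control explain the powers of an agent by the variables that it may set. In CL-PC (van der Hoek & Wooldridge, 2005) each variable has a permanent owner. Van der Hoek, Walther, and Wooldridge (2010) added programs that move variables between agents, and called the resulting logic DCL-PC. Their main theorems say that every formula is provably equivalent to a normal form, that their axiomatization is therefore complete, and that model checking and satisfiability are PSPACE-complete.

These theorems leave the cost of reasoning rather loosely determined. With $n$ agents and a set $\mathbb P$ of variables, the completeness proof unrolls each iteration $2^{2^{n|\mathbb P|}}$ times. The PSPACE algorithm had a gap, which Balbiani, Herzig, Schwarzentruber, and Troquard (2014) closed by way of the related logic DL-PA. Their analysis gives space of order $Lk^2$ for a DL-PA formula of length $L$ with $k$ variables, which is cubic in the worst case.

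We make three contributions.

- First, in Section 3.2, we give a quadratic completeness theorem. With two reduction schemes added to the original system, every formula can be proved equivalent to its normal form in $O(L^2+nL)$ lines, which may be long. No iteration is unrolled.

- Second, in Sections 3.3 and 3.4, we determine the length of proofs in the original system. For each fixed $n\ge2$, the worst case over valid formulas of length at most $L$, and over finite sets of variables, is $2^{\Theta(L)}$ lines.

- Third, in Section 4, we replace PSPACE-completeness by an exact bound. For each fixed $n\ge 2$, model checking and satisfiability have nondeterministic space complexity $\Theta(L)$, up to an additive logarithm of the input size. The upper bound for model checking also holds when $n$ is part of the input. Deterministic space becomes quadratic in $L$.

Section 5 compares these results with earlier work and credits the techniques that we borrow.

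## 2. The Logic DCL-PC

### 2.1 Syntax

Let $\mathbb A=\{1,\dots,n\}$ be the agents and $\mathbb P$ a finite set of variables. Formulas and programs are given by

$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond_C\varphi\mid\langle\tau\rangle\varphi,\qquad
\tau::=i\leadsto_p j\mid\varphi?\mid\tau;\tau\mid\tau\cup\tau\mid\tau^*,$$

where $p\in\mathbb P$, $C\subseteq\mathbb A$ and $i,j\in\mathbb A$. The other connectives and the boxes $\Box_C$ and $[\tau]$ are the usual abbreviations.

The *length* $|\varphi|$ is the number of nodes in the syntax tree. An operator $\Diamond_C$ counts as one node, and so does a *transfer* $i\leadsto_pj$. Throughout, $L=|\varphi|$, $V$ is the set of variables occurring in $\varphi$ (as atoms or in transfers), and $k=|V|$. Logarithms are binary.

We abbreviate $\Diamond_ip\wedge\Diamond_i\neg p$ by $c(i,p)$ and call it a *control atom*. We also put $c(C,p)=\bigvee_{i\in C}c(i,p)$. A formula is *objective* if it has no modalities. It is *static* if it is a Boolean combination of $\top$, variables and control atoms. Substitutions in static formulas treat control atoms as indivisible.

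### 2.2 Direct Semantics

A *model* is a pair $w=(\xi,\theta)$ of an allocation $\xi:\mathbb P\to\mathbb A$ and a valuation $\theta:\mathbb P\to\{0,1\}$. Variables are evaluated by $\theta$. The formula $\Diamond_C\psi$ holds at $(\xi,\theta)$ if $\psi$ holds at some $(\xi,\theta')$ with $\theta'(p)=\theta(p)$ whenever $\xi(p)\notin C$.

The transfer $i\leadsto_pj$ is executable when $\xi(p)=i$, and its only effect is to make the *recipient* $j$ the owner of $p$. Tests, composition, choice and iteration are interpreted as in dynamic logic (Harel, Kozen, & Tiuryn, 2000). The formula $\langle\tau\rangle\psi$ holds if some execution of $\tau$ ends in a model of $\psi$. In particular, $c(i,p)$ holds iff $\xi(p)=i$.

Suppose that a property of models depends only on the owners and values of the variables in $V$. Its *description* is the disjunction of the conjunctions $\bigwedge_{p\in V}(\pm p\wedge c(\xi(p),p))$ that specify the models with this property. This is a static formula of length $O((k+1)(2n)^k)$. For a subformula $\psi$ of $\varphi$, the *normal form* $\psi^\circ$ is the description of the property "$\psi$ is true".

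### 2.3 Programs as Automata

Consider a subformula $\langle\tau\rangle\psi$. The *skeleton* of $\tau$ is its syntax tree with tests regarded as leaves. Let it have $m$ nodes. Different occurrences of program modalities have disjoint skeletons, so their sizes sum to at most $L$. The *children* of $\langle\tau\rangle\psi$ are $\psi$ and the formulas tested at the leaves of the skeleton. The children of any other formula are its immediate subformulas.

We use a standard automaton for $\tau$. Its *points* are the skeleton nodes and two further points, $\mathsf{out}$ and $\mathsf{fin}$. Each skeleton node $\sigma$ has a continuation $\sigma^+$, with $\tau^+=\mathsf{out}$. The other continuations, and the edges, are as follows.

| Node $\sigma$ | Continuations | Edges from $\sigma$ |
|---|---|---|
| transfer or test | | to $\sigma^+$, labelled $\sigma$ |
| $\sigma_1;\sigma_2$ | $\sigma_1^+=\sigma_2,\ \sigma_2^+=\sigma^+$ | to $\sigma_1$ |
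| $\sigma_1\cup\sigma_2$ | $\sigma_1^+=\sigma_2^+=\sigma^+$ | to $\sigma_1$ and to $\sigma_2$ |
| $\sigma_1^*$ | $\sigma_1^+=\sigma$ | to $\sigma_1$ and to $\sigma^+$ |

The edges in the last three rows are labelled $\top?$. One more edge, labelled $\psi?$, leads from $\mathsf{out}$ to $\mathsf{fin}$. Define

$$F_{\mathsf{fin}}=\top,\qquad F_{\mathsf{out}}=\psi,\qquad F_\sigma=\langle\sigma\rangle F_{\sigma^+}.$$

For every edge $(u,a,v)$, from $u$ to $v$ with label $a$, the following formula is valid:

$$\langle a\rangle F_v\to F_u.\tag{1}$$

A *configuration* is a pair $(u,w)$ of a point and a model. An edge $(u,a,v)$ leads from $(u,w)$ to $(v,w')$ if executing $a$ at $w$ gives $w'$. The *rank* $\rho(u,w)$ is the least number of steps from $(u,w)$ to a configuration with point $\mathsf{fin}$. It is infinite if there is no such path.

**Lemma 1** *We have $w\models\langle\tau\rangle\psi$ iff $\rho(\tau,w)$ is finite. Every finite rank is less than $2^{2m+1}$.*

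**Proof:** By (1), a finite rank $\rho(u,w)$ implies $w\models F_u$. Conversely, induction on $\sigma$ shows that an execution of $\sigma$ from $w$ to $w'$ yields a path from $(\sigma,w)$ to $(\sigma^+,w')$. This proves the first claim.

Along a path the valuation is constant, and each variable belongs to its initial owner or to the recipient of one of its transfers in the skeleton. So at most $(m+2)2^m\le2^{2m+1}$ configurations are reachable from any given one. QED

## 3. Completeness with Short Derivations

### 3.1 Two Axiomatic Systems

Figure 1 shows the system $\mathsf{Ax}$ of van der Hoek et al. (2010). We make explicit two conventions that their proofs also use: *Prop* covers all substitution instances of tautologies, and the duality of boxes and diamonds is available. A derivation is a sequence of formulas, called *lines*, each of which is an axiom or follows from earlier lines by a rule.

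| Name | Scheme |
|---|---|
| *Prop* | instances of tautologies |
| *Dual* | $\Diamond_C\chi\leftrightarrow\neg\Box_C\neg\chi$ and $\langle\tau\rangle\chi\leftrightarrow\neg[\tau]\neg\chi$ |
| *K* | $\Box(\chi\to\psi)\to(\Box\chi\to\Box\psi)$, for $\Box=[\tau],\Box_i$ |
| *union* | $[\tau\cup\tau']\chi\leftrightarrow([\tau]\chi\wedge[\tau']\chi)$ |
| *comp* | $[\tau;\tau']\chi\leftrightarrow[\tau][\tau']\chi$ |
| *test* | $[\psi?]\chi\leftrightarrow(\psi\to\chi)$ |
| *mix* | $(\chi\wedge[\tau][\tau^*]\chi)\leftrightarrow[\tau^*]\chi$ |
| *ind* | $(\chi\wedge[\tau^*](\chi\to[\tau]\chi))\to[\tau^*]\chi$ |
| *T*, *B* | $\Box_i\chi\to\chi$ and $\chi\to\Box_i\Diamond_i\chi$ |
| *empty* | $\Box_\emptyset\chi\leftrightarrow\chi$ |
| *Comp-*$\cup$ | $\Box_C\Box_D\chi\leftrightarrow\Box_{C\cup D}\chi$ |
| *allocation* | $\bigwedge_{p\in\mathbb P}$ (exactly one of $c(1,p),\dots,c(n,p)$) |
| *effect* | $(\psi\wedge\ell\wedge c(i,p))\to\Diamond_i(\psi\wedge\neg\ell)$, for $\ell$ a literal on $p$ and $\psi$ objective without $p$ |
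| *permanence* | $\langle i\leadsto_pj\rangle\top\to([i\leadsto_pj]q\leftrightarrow q)$ |
| *persistence*$_1$ | $c(i,p)\to\Box_jc(i,p)$ |
| *persistence*$_2$ | $c(i,p)\to[j\leadsto_qh]c(i,p)$, for $i\ne j$ or $p\ne q$ |
| *precondition* | $\langle i\leadsto_pj\rangle\top\to c(i,p)$ |
| *transfer* | $c(i,p)\to\langle i\leadsto_pj\rangle c(j,p)$ |
| *func* | $c(i,p)\to(\langle i\leadsto_pj\rangle\chi\leftrightarrow[i\leadsto_pj]\chi)$ |
| Rules | modus ponens; necessitation for $[\tau]$ and $\Box_i$ |

Figure 1: The system $\mathsf{Ax}$.

The system $\mathsf{Ax}^+$ has two further schemes. In both, $\chi$ is static.

$$\langle i\leadsto_pj\rangle\chi\ \leftrightarrow\ \big(c(i,p)\wedge\chi^{p\mapsto j}\big)\tag{R1}$$

$$\Diamond_C\chi\ \leftrightarrow\bigvee_{\eta\in\{0,1\}^U}\Big(\chi^\eta\wedge\bigwedge_{p\in U}\big(\ell_\eta(p)\vee c(C,p)\big)\Big)\tag{R2}$$

Here $\chi^{p\mapsto j}$ replaces $c(j,p)$ by $\top$, and $c(h,p)$ by $\bot$ for $h\ne j$. The set $U\subseteq\mathbb P$ contains all variables of $\chi$. The formula $\chi^\eta$ replaces each variable by its value under $\eta$, and $\ell_\eta(p)$ is the literal on $p$ that $\eta$ makes true. Both schemes restate truth conditions, so $\mathsf{Ax}^+$ is sound.

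We use the following cost estimates without further mention.

**Lemma 2**

1. *A tautological consequence of $r$ lines takes $r+1$ further lines. A valid static formula takes three lines.*
2. *From $\chi_1\wedge\chi_2\to\chi_3$ we obtain $\Box\chi_1\wedge\Box\chi_2\to\Box\chi_3$ and $\Diamond\chi_1\wedge\Box\chi_2\to\Diamond\chi_3$ in $O(1)$ lines for a program or a single agent, and in $O(n)$ lines for a coalition. The same bounds hold for necessitation and for replacing equivalents under one modality.*
3. *Let $a$ be a transfer, or a test $\chi?$ such that $\chi$ has been proved equivalent to a static formula. Let $\alpha,\beta$ be static. In $\mathsf{Ax}^+$, each valid formula of the form $\alpha\to\langle a\rangle\beta$, $\alpha\to[a]\beta$ or $\langle a\rangle\beta\to\alpha$ takes $O(1)$ lines. Here (R2) is not used, and (R1) is applied only to $\beta$, up to negations.*

**Proof:** For item 1, use *Prop* and modus ponens. Every truth assignment to variables and control atoms that satisfies *allocation* comes from a model. Hence a valid static formula is a tautological consequence of *allocation*.

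Item 2 uses *K*, *Dual* and necessitation. For a coalition, start from *empty* and add one agent at a time by *Comp-*$\cup$.

For item 3, remove the modality by (R1) or *test*, and apply item 1. QED

### 3.2 Quadratically Many Lines

The main difficulty is to prove that a program *can* reach its goal when this takes exponentially many steps. We consider the configurations that have finite rank but falsify $F_u$. Provably, each of them has a successor of the same kind whose rank is smaller by one. We refute this endless descent by treating the binary digits of the rank one at a time.

**Lemma 3** *Let $\langle\tau\rangle\psi$ be a subformula of $\varphi$ with a skeleton of size $m$. Suppose that $\chi\leftrightarrow\chi^\circ$ has been derived for each of its children $\chi$. Then $\langle\tau\rangle\psi\leftrightarrow(\langle\tau\rangle\psi)^\circ$ takes $O(m^2)$ further lines in $\mathsf{Ax}^+$.*

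**Proof:** Put $d=2m+1$. For points $u$, edges $e=(u,a,v)$ and $0\le t\le d$, take the descriptions of the following properties of a model $w$.

- $G_u$: the rank $\rho(u,w)$ is finite.
- $D_{u,t}$: it is finite and divisible by $2^t$.
- $b_{u,t}$: it is finite and its binary digit of weight $2^t$ is $1$.
- $\gamma_e$: it is finite, and $a$ leads from $w$ to a model $w'$ with $\rho(v,w')=\rho(u,w)-1$.

By Lemma 1, $G_\tau$ is the required normal form. For $t<d$, the following formulas are valid:

$$\langle a\rangle G_v\to G_u,\qquad\gamma_e\to\langle a\rangle G_v,\tag{2}$$

$$G_u\wedge\neg D_{u,t+1}\to\bigvee_{e\text{ leaves }u}\gamma_e,\qquad D_{u,t}\wedge\neg D_{u,t+1}\to b_{u,t},\tag{3}$$

$$\gamma_e\wedge\neg D_{u,t+1}\wedge(\neg b_{u,t}\vee D_{u,t})\to[a]\neg b_{v,t}.\tag{4}$$

In (4), the antecedent puts the rank modulo $2^{t+1}$ in the interval $[1,2^t]$. The label $a$ is deterministic and lowers the rank by one, so the new residue is below $2^t$.

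Each instance of (2)–(4) takes $O(1)$ lines by Lemma 2. So does each instance of (1), by *test*, *comp*, *union* and *mix*. There are $m+2$ points, and at most two edges leave each.

*From left to right.* We derive $\langle\sigma\rangle G_{\sigma^+}\to G_\sigma$ by induction on the skeleton. For a leaf this is (2). For composition and choice, combine the induction hypotheses with (2) and *comp* or *union*.

For $\sigma=\sigma_1^*$, the induction hypothesis and (2) give $\langle\sigma_1\rangle G_\sigma\to G_\sigma$. Necessitation and *ind*, applied to $\neg G_\sigma$, give $\langle\sigma\rangle G_\sigma\to G_\sigma$. Since $G_{\sigma^+}\to G_\sigma$ by (2), the claim follows.

Finally, (2) gives $\psi\to G_{\mathsf{out}}$. We obtain $\langle\tau\rangle\psi\to G_\tau$ in $O(m)$ lines in all.

*From right to left.* For $t=d,d-1,\dots,0$ we define formulas $X_u^t$. For every point $u$ and edge $e=(u,a,v)$ we derive

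$$X_u^t\to G_u\wedge\neg D_{u,t},\tag{A$_t$}$$

$$X_u^t\wedge\gamma_e\to\langle a\rangle X_v^t.\tag{B$_t$}$$

Start with $X_u^d=G_u\wedge\neg F_u$. For $u\neq\mathsf{fin}$, finite ranks lie strictly between $0$ and $2^d$, so $\neg D_{u,d}$ is valid. The formula $X^d_{\mathsf{fin}}$ is refutable because $F_{\mathsf{fin}}=\top$. This gives (A$_d$). For (B$_d$), combine $\gamma_e\to\langle a\rangle G_v$ with $\neg F_u\to[a]\neg F_v$, the contrapositive of (1).

Now let $t<d$, and suppose that (A$_{t+1}$) and (B$_{t+1}$) have been derived. Let $\pi$ be the union of all edge labels, and define

$$Y_t=\bigwedge_u(X_u^{t+1}\to b_{u,t}),\qquad S_t=[\pi^*]Y_t,\qquad X_u^t=X_u^{t+1}\wedge(\neg b_{u,t}\vee S_t).$$

By *mix* and *union*, $O(m)$ lines give

$$S_t\to Y_t,\qquad S_t\to[a]S_t\quad\text{for all edge labels }a.\tag{5}$$

To derive (B$_t$), assume $X_u^t\wedge\gamma_e$. Then $\langle a\rangle X_v^{t+1}$ by (B$_{t+1}$). If $\neg b_{u,t}$ holds, then (A$_{t+1}$) and (4) give $[a]\neg b_{v,t}$. Otherwise $S_t$ holds, and (5) gives $[a]S_t$. In both cases $\langle a\rangle X_v^t$ follows.

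To derive (A$_t$), it suffices to refute $X_u^t\wedge D_{u,t}$. Under this assumption, (A$_{t+1}$) and (3) give $b_{u,t}$, and hence $S_t$. They also give $\gamma_e$ for one of the edges $e=(u,a,v)$. From (B$_{t+1}$) and (5) we get $\langle a\rangle(X_v^{t+1}\wedge Y_t)$, and so $\langle a\rangle b_{v,t}$. This contradicts (4).

Write $X^t=\bigvee_uX_u^t$. Both $X^{t+1}\wedge S_t\to X^t$ and $\neg Y_t\to X^t$ are instances of tautologies. The second yields $\neg S_t\to\langle\pi^*\rangle X^t$. Together with the first and *mix*, this gives

$$X^{t+1}\to\langle\pi^*\rangle X^t.\tag{6}$$

Each value of $t$ costs $O(m)$ lines.

Every integer is divisible by $2^0$, so (A$_0$) yields $\neg X^0$. Necessitation and (6) then yield $\neg X^1,\dots,\neg X^d$ in turn. In particular we obtain $G_\tau\to F_\tau$, which is the required implication. The total cost is $O(md)=O(m^2)$. QED

**Theorem 1** *For every formula $\varphi$, the equivalence $\varphi\leftrightarrow\varphi^\circ$ has a derivation of $O(L^2+nL)$ lines in $\mathsf{Ax}^+$. If $\varphi$ is valid, the same bound holds for $\varphi$ itself.*

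**Proof:** Treat the subformulas from the inside out. Atoms and Boolean connectives take $O(1)$ lines. For $\Diamond_C\psi$, replace $\psi$ by $\psi^\circ$ in $O(n)$ lines, apply (R2) with $U=V$, and finish with a valid static equivalence. For program modalities use Lemma 3; the squares of the skeleton sizes sum to at most $L^2$. If $\varphi$ is valid, then $\varphi^\circ$ is a valid static formula. QED

### 3.3 The Original System

We now eliminate the two new schemes. A Boolean circuit *represents* a static formula over $V$ if, in every model, it computes the truth value of that formula from those of the atoms $p$ and $c(i,p)$ with $p\in V$.

**Lemma 4** *Let $\chi$ be a static formula over $V$ that is represented by a circuit of size $s$. Each instance for $\chi$ of (R1), or of (R2) with $U=V$, has a derivation in $\mathsf{Ax}$ whose number of lines is polynomial in $s$, $n$ and $2^k$.*

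**Proof:** See Appendix A. QED

**Theorem 2** *Every valid formula $\varphi$ has a derivation in $\mathsf{Ax}$ with $2^{O(L)}n^{O(1)}$ lines and $2^{O(L)}n^k(n|\mathbb P|)^{O(1)}$ symbols in total. The same bounds hold for $\varphi\leftrightarrow\varphi^\circ$, for arbitrary $\varphi$.*

The bound on the number of lines does not depend on $\mathbb P$. For a fixed number of agents and $\mathbb P=V$, even the total number of symbols is $2^{O(L)}$.

**Proof:** The derivation of Theorem 1 applies (R1) and (R2) only to formulas $\psi^\circ$, $G_u$ and $b_{u,t}$, up to negations. We claim that these have circuits of size $2^{O(L)}n^{O(1)}$.

Given a model, restrict it to $V$. Consider all models over $V$ in which each variable belongs either to its given owner or to the recipient of one of its transfers in $\varphi$. There are at most $4^L$ of them. They are closed under changes of valuation and under the transfers in $\varphi$. Label them with the subformulas of $\varphi$ from the inside out, computing ranks by breadth-first search. This evaluates all the formulas in question in time $2^{O(L)}n^{O(1)}$. The usual simulation of time by circuits proves the claim, and Lemma 4 gives the bound on lines.

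For the bound on symbols, note that every line is assembled from $2^{O(L)}n^{O(1)}$ pieces. Each piece is one of the following:

- a description, possibly after a substitution;
- an expression of length $O(L^2)$, such as $F_u$ or $\pi$;
- the *allocation* axiom;
- a formula $S_t$.

Only the last kind needs care. Lemma 3 uses $Y_t$ only up to tautological equivalence. We may therefore write $Y_t$ as a case distinction on $S_{t+1}$, then on $S_{t+2}$, and so on. In this case distinction $S_{t+j}$ occurs $2^j$ times, so

$$|S_t|\le2^dK+\sum_{j\ge1}2^j|S_{t+j}|$$

for some $K=2^{O(L)}n^k$. Downward induction gives $|S_t|\le2^{d+1}K\,6^{d-t}=2^{O(L)}n^k$. QED

### 3.4 A Matching Lower Bound

Let $X=\{x_1,x_1',\dots,x_m,x_m'\}$ and $Y=\{y_1,\dots,y_m\}$, where now $m\ge1$ is arbitrary. Define

$$H_m=\Big(\bigwedge_{x\in X}c(1,x)\Big)\to\Diamond_1\bigwedge_{r=1}^m\Big(\big(x_r\leftrightarrow c(2,y_r)\big)\wedge\big(x_r'\leftrightarrow(c(2,y_r)\wedge y_r)\big)\Big).$$

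This formula has length $O(m)$ and contains no programs. It is valid, since agent 1 can leave $Y$ alone and set $X$ as required. There are $3^m$ assignments to $X$ that agent 1 may have to produce. We show that one instance of *effect* accounts for at most $2^m$ of them.

**Theorem 3** *Let $n\ge2$ and $\mathbb P\supseteq X\cup Y$. Every derivation of $H_m$ in $\mathsf{Ax}$ contains at least $(3/2)^m$ instances of effect. This remains true if (R1) is added.*

**Proof:** Call $\alpha:X\to\{0,1\}$ a *target* if $\alpha(x'_r)\le\alpha(x_r)$ for all $r$. There are $3^m$ targets.

Consider an instance of *effect* with consequent $\Diamond_i\gamma$, so that $\gamma$ is objective. Say that it *pins* $\alpha$ if there is an assignment $\beta$ to $Y$ such that some valuation of $\mathbb P$ extends $\beta$ and satisfies $\gamma$, and all such valuations restrict to $\alpha$ on $X$. Each $\beta$ accounts for at most one $\alpha$, so an instance pins at most $2^m$ targets.

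Take a derivation with fewer than $(3/2)^m$ instances of *effect*, and a target $\alpha$ that none of them pins. We construct a Kripke structure in which every line of the derivation is true everywhere, but $H_m$ is not.

*The structure.* Let $\xi_0$ give $y_r$ to agent 2 when $\alpha(x_r)=1$, and give all other variables of $\mathbb P$ to agent 1. The worlds are the triples $(\xi,\theta,z)$, where $(\xi,\theta)$ is a model and $z\in\{0,1\}$. A world is *red* if $\xi=\xi_0$, $z=0$ and $\theta|_X\ne\alpha$. Otherwise it is *blue*.

Variables are evaluated by $\theta$. Transfers act on $\xi$ as usual and preserve $\theta$ and $z$. Compound programs have their standard relational meaning. The modality $\Diamond_C$ is interpreted by the relation $\sim_C$ that links two worlds when:

- they have the same allocation and the same colour;
- they agree on the variables not owned by members of $C$; and
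- they agree on $z$, unless $1\in C$.

For a fixed $\xi$, regard a world as a tuple with one component per agent, and put $z$ in the component of agent 1. The colour depends only on that component. Thus $\sim_C$ is the product of a fixed equivalence relation on each component in $C$ and the identity on the others. It follows that $\sim_C$ is an equivalence relation, that $\sim_\emptyset$ is the identity, and that $\sim_C\circ\sim_D$ equals $\sim_{C\cup D}$.

*Control atoms keep their meaning.* If $\xi(p)\ne i$, then $p$ is constant along $\sim_i$. If $\xi(p)=i$, there is a $\sim_i$-successor in which $p$ is flipped:

- If $i\ne1$, flip $p$.
- If $i=1$ and the world is blue, flip $p$ and set $z=1$.
- If $i=1$ and the world is red, flip $p$. If this produces $\alpha$ on $X$, also flip another variable of $X$.

So $c(i,p)$ holds exactly when $\xi(p)=i$. Consequently all axioms other than *effect* hold at every world, and so does (R1).

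*The instances of effect in the derivation hold.* Suppose that the antecedent of such an instance holds at $(\xi,\theta,z)$. Let $\theta'$ be $\theta$ with $p$ flipped, so that $\theta'$ satisfies $\gamma$. If $i\ne1$ or the world is blue, the successor just described is a witness for $\Diamond_i\gamma$.

Otherwise $i=1$ and the world is red. The valuations that agree with $\theta'$ on $Y$ and satisfy $\gamma$ form a nonempty set. Since $\alpha$ is not pinned, one of them, $\theta''$, has $\theta''|_X\ne\alpha$. The variables not owned by agent 1 lie in $Y\setminus\{p\}$, where $\theta''$ agrees with $\theta$. So the red world $(\xi_0,\theta'',0)$ is a witness.

The rules preserve truth at all worlds. Hence every line of the derivation is true everywhere.

*The formula $H_m$ fails.* Take a red world with $\theta(y_r)=\alpha(x_r')$ for all $r$. The antecedent of $H_m$ holds there. At every $\sim_1$-successor, $c(2,y_r)$ has value $\alpha(x_r)$, and $c(2,y_r)\wedge y_r$ has value $\alpha(x'_r)$. A witness for the consequent would therefore restrict to $\alpha$ on $X$. But all these successors are red. QED

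Theorems 2 and 3 give the bound $2^{\Theta(L)}$ announced in the introduction. Theorems 1 and 3 show that $\mathsf{Ax}^+$ can need exponentially fewer lines than $\mathsf{Ax}$.

## 4. Complexity

An input for model checking consists of $\mathbb A$, $\mathbb P$, a model and a formula. For satisfiability the model is omitted. We write $N$ for the number of input bits, and count only work space.

A recursive evaluator has two apparent obstacles to linear space. Negations lie above nondeterministic programs, and each of up to $L$ nested ability operators may change $k$ variables. The first obstacle is removed by the inductive counting algorithm, which we use in the following form.

**Fact 1** (Immerman, 1988; Szelepcsényi, 1988) *Reachability in a directed graph on $\{0,1\}^\delta$, accessed by edge queries, has a nondeterministic procedure that uses $O(\delta)$ bits. Every run aborts or returns the correct answer, and some run returns an answer.*

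Savitch's (1970) procedure answers the same question deterministically with $O(\delta^2)$ bits.

For the second obstacle, we show that all ability operators on the stack together need to choose only $L$ bits. Say that $p$ is *$i$-shielded* in $\psi$ if every occurrence of $p$ in $\psi$, as an atom or in a transfer, is in the scope of an operator $\Diamond_D$ of $\psi$ with $i\in D$.

**Lemma 5** *If $\xi(p)=i$ and $p$ is $i$-shielded in $\psi$, then the truth of $\psi$ at $(\xi,\theta)$ does not depend on $\theta(p)$.*

**Proof:** We use induction on $\psi$. The formula $\psi$ cannot be $p$, and the other atomic and Boolean cases are immediate.

Let $\psi=\Diamond_D\chi$. If $i\in D$, the valuations available to $D$ do not depend on $\theta(p)$. If $i\notin D$, then $p$ is $i$-shielded in $\chi$, and the induction hypothesis applies.

Let $\psi=\langle\tau\rangle\chi$. The skeleton contains no transfer of $p$, and $p$ is $i$-shielded in every child. So $p$ stays with $i$ during every execution. By the induction hypothesis, neither the tests nor $\chi$ are affected by its value. QED

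Call $p$ *live* at $(\Diamond_C\psi,\xi)$ if $\xi(p)\in C$ and $p$ is not $\xi(p)$-shielded in $\psi$. By Lemma 5, applied to one variable at a time, $\Diamond_C\psi$ holds iff $\psi$ can be made true by changing live variables only.

An *evaluation path* is a sequence $(\varphi_0,\xi_0),\dots,(\varphi_r,\xi_r)$ of subformula occurrences and allocations, where $\varphi_0=\varphi$ and each $\varphi_{t+1}$ is a child of $\varphi_t$. We require that $\xi_{t+1}(p)=\xi_t(p)$ unless $\varphi_t$ is a program modality whose skeleton contains a transfer of $p$.

**Lemma 6** *Along an evaluation path, the numbers of live variables sum to at most $L$.*

**Proof:** Fix $p$, and let $s<t$ be consecutive positions at which $p$ is live. We claim that $p$ has an occurrence inside $\varphi_s$ but outside $\varphi_t$.

If $\xi_s(p)\ne\xi_t(p)$, a skeleton between the two positions contains a transfer of $p$, and this is such an occurrence. Otherwise let $i$ be the common owner. Since $p$ is live at position $t$, we have $\varphi_t=\Diamond_D\chi$ with $i\in D$. The unshielded occurrence that makes $p$ live at position $s$ therefore lies outside $\varphi_t$.

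The last formula at which $p$ is live also contains an occurrence of $p$. So the positions at which $p$ is live can be charged to distinct occurrences of $p$ in $\varphi$. Now sum over $p$. QED

**Theorem 4** *Let $\kappa=\min\{L,(k+1)\log(2n)\}$. Model checking for DCL-PC takes nondeterministic space $O(L+\log N)$ and deterministic space $O(L\kappa+\log N)$. Satisfiability and validity obey the same bounds with an additional term $O(k\log n)$, which is $O(L)$ for fixed $n$.*

**Proof:** We give a recursive procedure that aborts or returns the correct truth value, and that returns a value on some run. An abort in any call aborts the whole computation. Each active call has one stack frame.

*Frames.* A Boolean connective needs a frame of $O(1)$ bits.

For $\Diamond_C\psi$, enumerate the assignments to the live variables and evaluate $\psi$ under each. The frame has one bit per live variable, plus $O(1)$ bits.

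For $\langle\tau\rangle\psi$, with a skeleton of size $m$, use the automaton of Section 2.3. Encode a configuration by its point and one field for each variable $p$ transferred in the skeleton. The field either says "not yet moved" or selects one of the $r_p$ distinct recipients of $p$ in the skeleton. It takes $\lceil\log(r_p+1)\rceil\le\min\{r_p,\log(2n)\}$ bits. Since $\sum_pr_p\le m$, the code has length

$$\delta=O\big(\log(m+2)+\min\{m,\ k\log(2n)\}\big)=O(m).$$

Join the configurations with point $\mathsf{fin}$ to a new sink, and apply Fact 1 to decide whether the sink is reachable from the initial configuration. This is correct by Lemma 1. A query about an edge that tests a child is answered by a recursive call, during which the frame records the source of that edge. The frame has $O(m)$ bits.

The active calls form an evaluation path. By Lemma 6 and the disjointness of skeletons, the whole stack has $O(L)$ bits, including separators between frames.

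*Access to the current model.* Frames contain no copies of the model and no pointers into the input. We keep one global pointer to the current subformula, whose ancestors identify the frames.

The owner of $p$ at any call is found in the innermost enclosing program frame that records $p$ as moved, or else in the input. Liveness at a frame depends only on this owner and on the syntax tree. The value of $p$ is found in the innermost enclosing ability frame at which $p$ is live, or else in the input. Fields are ordered by the first occurrence of their variables in $\varphi$, so their positions can be found by counting.

These lookups, and the computation of automaton edges, are scans of the input and the stack nested to a fixed depth. They make no recursive evaluation calls. They can therefore share $O(\log N)$ bits of scratch space. This proves the nondeterministic bound.

*The remaining bounds.* With Savitch's procedure in place of Fact 1, the algorithm is deterministic, and a program frame has $O(\delta^2)=O(m\kappa)$ bits. The stack then has $O(L\kappa)$ bits.

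For satisfiability and validity, enumerate the owners and values of the variables in $V$, and run the procedure on each choice. This takes $O(k+k\log n)$ further bits. QED

**Theorem 5** *Fix $n\ge2$, and let $f(L)=o(L)$. Neither model checking nor satisfiability can be decided in nondeterministic space $f(L)+O(\log N)$. This holds even for formulas with one star and no tests.*

**Proof:** Let $K$ be a language in nondeterministic linear space. It is accepted by a nondeterministic one-tape machine that, on inputs of length $m$, stays in cells $0,\dots,m+1$. Use variables $h_{r,q}$, for "the head is at cell $r$ in state $q$", and $t_{r,a}$, for "cell $r$ contains $a$". Encode a machine configuration by giving agent 1 the variables that are true of it, and agent 2 the rest.

For each instruction $(q,a)\mapsto(q',a',\Delta)$ and each cell $r$ with $r+\Delta$ in range, form the program

$$1\leadsto_{h_{r,q}}2;\quad1\leadsto_{t_{r,a}}2;\quad2\leadsto_{t_{r,a'}}1;\quad2\leadsto_{h_{r+\Delta,q'}}1.$$

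It is executable from an encoded configuration exactly when the instruction applies at cell $r$, and it then produces the encoded successor. Let $\tau$ be the union of these programs. The machine accepts iff

$$\langle\tau^*\rangle\bigvee_rc(1,h_{r,\mathrm{accept}})$$

holds under the allocation that encodes the initial configuration. For satisfiability, conjoin the control atoms that specify this allocation.

Both reductions take logarithmic space and give $m\le L=O(m)$ and $\log N=O(\log m)$. Put $\varepsilon(m)=\sup_{L\ge m}f(L)/L$, which tends to $0$. An algorithm as in the statement would give

$$\mathrm{NSPACE}(m)\subseteq\mathrm{NSPACE}(m\,\varepsilon(m)+\log m).$$

This contradicts the nondeterministic space hierarchy theorem, by which $\mathrm{NSPACE}(s(m))\subsetneq\mathrm{NSPACE}(m)$ whenever $s(m)=o(m)$ (Immerman, 1988). QED

The same reduction shows that a deterministic bound $o(L^2)+O(\log N)$ would improve Savitch's theorem for linear space.

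The bounds carry over to DL-PA, whose atomic programs $+p$ and $-p$ make $p$ true and false.

**Corollary 1** *Model checking and satisfiability for DL-PA take nondeterministic space $O(L+\log N)$ and deterministic space $O(L(k+1)+\log N)$. Neither can be decided in nondeterministic space $o(L)+O(\log N)$.*

**Proof:** Take two agents. Translate $p$ as $c(1,p)$, $+p$ as $(1\leadsto_p1)\cup(2\leadsto_p1)$, and $-p$ as $(1\leadsto_p2)\cup(2\leadsto_p2)$. Length grows by a constant factor, so Theorem 4 applies.

Conversely, in the formulas of Theorem 5, replace $c(1,p)$ by $p$ and $c(2,p)$ by $\neg p$. Replace $1\leadsto_p2$ by $p?;-p$, and $2\leadsto_p1$ by $\neg p?;+p$. QED

## 5. Related Work

The logic, the system $\mathsf{Ax}$, and the use of normal forms to prove completeness are due to van der Hoek et al. (2010). Our Theorems 1–3 sharpen their normal form and completeness theorems, and our Theorems 4 and 5 sharpen their complexity theorems. The derivations in Appendix A adapt their Lemma 4, keeping the allocation symbolic.

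Herzig, Lorini, Moisan, and Troquard (2011) introduced DL-PA. Balbiani, Herzig, and Troquard (2013) related it to DCL-PC by polynomial translations, and eliminated its star by exponential unrolling. Our schemes (R1) and (R2) are reduction axioms of the kind familiar from that work. What is new in Theorem 1 is the bound on the number of lines in the presence of nested iteration.

The closest complexity result is that of Balbiani et al. (2014). They bound the recursion depth of their algorithm by $2Lk$, and each call stores $k$-bit valuations. Corollary 1 saves a factor of $k$ in deterministic space, and determines the nondeterministic space. Boudou, Herzig, and Troquard (2021) later extended PSPACE-completeness to a version of DL-PA with parallel composition.

Hrubeš (2007) proved exponential lower bounds on the number of proof lines for K, S4 and other modal logics, by monotone interpolation. Theorem 3 uses the same measure. Its proof is a direct count that exploits the restriction of *effect* to objective formulas, so it is a result about $\mathsf{Ax}$ and not about every calculus for DCL-PC.

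Several of our tools are standard. The automaton follows Thompson (1968). The first half of Lemma 3 is the argument behind Cook's (1978) relative completeness theorem. Ranks are the usual means of proving termination in dynamic logic (Harel et al., 2000), and minimizing a number one digit at a time is familiar from bounded arithmetic (Buss, 1986). The machine encoding in Theorem 5 resembles that of Bylander (1994) for planning.

## 6. Conclusions

For any fixed number $n\geq 2$ of agents and unboundedly many variables, DCL-PC needs $2^{\Theta(L)}$ proof lines in its original axiomatization, and $\Theta(L)$ nondeterministic space up to a logarithmic term. The exponential number of lines is not forced by iteration. Once single transfers and ability operators can be reduced over static formulas in one step, quadratically many lines suffice for all programs.

Two questions remain open. We do not know whether the quadratic term in Theorem 1 is necessary. Nor do we know whether the term $k\log n$ can be removed from the space bound for satisfiability when the number of agents is unbounded.

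## Appendix A. Proof of Lemma 4

Assume that the circuit uses $\neg$, $\vee$ and constants. For each gate $g$, let $\chi_g$ be the description of the models in which $g$ outputs $1$. The equivalences that relate $\chi_g$ to the formulas for the inputs of $g$ are valid and static, so they take $O(1)$ lines each. The same holds for the equivalence of $\chi$ with the formula for the output gate.

**Scheme (R1).** Write $a$ for $i\leadsto_pj$. If $\neg c(i,p)$ holds, both sides of (R1) are false, by *precondition*. It therefore suffices to derive

$$c(i,p)\to(\langle a\rangle\beta\leftrightarrow\beta^{p\mapsto j})\tag{7}$$

for $\beta=\chi$. Under $c(i,p)$, the axioms *transfer* and *func* give $\langle a\rangle\top$ and let $\langle a\rangle$ commute with negation. It also commutes with disjunction. The gate equivalences remain valid after the substitution $p\mapsto j$, which merely evaluates them under another allocation. So (7) passes through each gate in $O(1)$ lines, and only the atoms remain.

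For variables, use *permanence*. For $q\ne p$, *persistence*$_2$ gives $c(h,q)\to[a]c(h,q)$. If $\neg c(h,q)$ holds, *allocation* supplies another owner of $q$. That ownership persists, and *allocation* under $[a]$ gives $[a]\neg c(h,q)$. For $p$ itself, *transfer* and *func* give $[a]c(j,p)$, and *allocation* gives $[a]\neg c(h,p)$ for $h\ne j$. Each atom takes $O(n)$ lines.

**Scheme (R2).** If $\nu\to\Box_i\nu$ has been derived for all $i\in C$, then *empty* and *Comp-*$\cup$ give $\nu\to\Box_C\nu$ in $O(n)$ lines. This applies to control atoms by *persistence*$_1$. It applies to their negations by the argument with *allocation* used above.

Each $\chi^\eta$ is represented by the given circuit with the variables fixed, so that only control atoms remain as inputs. Proceeding gate by gate, we derive $\chi^\eta\to\Box_C\chi^\eta$ and $\neg\chi^\eta\to\Box_C\neg\chi^\eta$.

Put $\lambda_\eta=\bigwedge_{p\in V}\ell_\eta(p)$. Since $\chi\leftrightarrow\bigvee_\eta(\chi^\eta\wedge\lambda_\eta)$ is an instance of a tautology, we obtain

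$$\Diamond_C\chi\leftrightarrow\bigvee_\eta(\chi^\eta\wedge\Diamond_C\lambda_\eta).$$

It remains to derive, for every $\eta$,

$$\Diamond_C\lambda_\eta\leftrightarrow\bigwedge_{p\in V}(\ell_\eta(p)\vee c(C,p)).\tag{8}$$

For the direction from left to right, fix $p$ and let $\nu=\neg\ell_\eta(p)\wedge\neg c(C,p)$. For $i\in C$, axiom *T* and the definition of $c(i,p)$ give $\nu\to\Box_i\neg\ell_\eta(p)$. Negated control atoms persist, so $\nu\to\Box_i\nu$. Hence $\nu\to\Box_C\nu$, and therefore $\nu\to\neg\Diamond_C\lambda_\eta$.

For the converse, let $\zeta\in\{0,1\}^V$, and let $\mu_\zeta$ be the conjunction of the formulas $c(C,p)$ with $\zeta(p)\ne\eta(p)$. We derive

$$\lambda_\zeta\wedge\mu_\zeta\to\Diamond_C\lambda_\eta$$

by induction on the number of such $p$. If there are none, use *T*, *empty* and *Comp-*$\cup$. Otherwise choose one, and let $\zeta'$ be $\zeta$ with $p$ flipped. For each $i\in C$, *effect* gives $\lambda_\zeta\wedge c(i,p)\to\Diamond_i\lambda_{\zeta'}$. As $\mu_{\zeta'}$ persists under $\Box_i$, the induction hypothesis gives

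$$\lambda_\zeta\wedge\mu_{\zeta'}\wedge c(i,p)\to\Diamond_i\Diamond_C\lambda_\eta.$$

By *Comp-*$\cup$, the consequent is equivalent to $\Diamond_C\lambda_\eta$. Taking the disjunction over $i\in C$ completes the induction step.

Finally, the right side of (8) tautologically implies $\bigvee_\zeta(\lambda_\zeta\wedge\mu_\zeta)$, which proves (8). We have treated $2^k$ circuits of size $s$ and $4^k$ pairs $(\eta,\zeta)$. Each gate and each pair costs a number of lines polynomial in $n$ and $k$. QED
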